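# No Free Lunch Exactly on Forests: The Black-Box Cost of Locating a Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehre and Lin gave a No Free Lunch (NFL) theorem for zero-sum games whose unique Nash equilibrium is pure, under a cost that counts rows and columns. When each payoff query is charged there is a free lunch, since $2n-1$ queries reach the equilibrium of an $n\times n$ game. We ask where this advantage comes from and how large it is. Regard the cells of the payoff matrix as the edges of a complete bipartite graph. We show that blind search over a set of candidate cells is optimal if and only if these cells form a forest. More generally, suppose an algorithm must succeed with probability $s(e)$ whenever the equilibrium is at cell $e$. The least expected number of queries is exactly the weight $\tau(s)$ of a maximum spanning tree. The least fixed budget is $\Theta(\lceil\tau(s)+\sqrt{\sum_e s(e)}\,\rceil)$. For product priors we solve the fixed-budget problem exactly. In particular, the best worst-case success probability with $k\le 2n-1$ queries is $\lfloor (k+1)^2/4\rfloor/n^2$. Finally, we raise the lower bound on the black-box complexity of $n\times n$ games from $(n+1)/2$ to $3(n-1)/2$.

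## 1 Introduction

### 1.1 Prior Knowledge and the No Free Lunch Theorem

A black-box algorithm learns about its objective only by evaluating it. Suppose that we are maximising a function and know nothing except that its maximiser lies in a set $\Gamma$. Then no method beats *blind search*, which tries the points of $\Gamma$ in random order. This form of the NFL principle [14, 15] holds whatever the shape of $\Gamma$.

In adversarial optimisation the objective is a payoff function $g:\mathcal X\times\mathcal Y\to\mathbb R$, which one player maximises and the other minimises. Lehre and Lin [12] studied games whose unique Nash equilibrium (NE) is pure. Their NFL theorem concerns a proxy cost, under which the search ends when a query shares a row or a column with the NE. The true cost is the number of queries until the NE itself is queried. For this cost they obtained the lower bound $(n+1)/2$ on $n\times n$ games.

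Under the true cost, blind search takes $(n^2+1)/2$ queries on average, while classical saddlepoint methods [1, 3] need at most $2n-1$. This raises two questions.

1. If the NE is known to lie in a set $\Gamma$ of cells, for which $\Gamma$ is blind search unbeatable?
2. When it can be beaten, what does a prescribed probability of success cost?

We answer Question (1) completely. We answer Question (2) exactly for expected budgets. For fixed budgets we answer it up to an absolute constant in general, and exactly for product priors.

### 1.2 Challenges and Technical Overview

In ordinary maximisation, a lower bound hides the optimum by changing one value. Planting an equilibrium constrains a whole row and column, and an algorithm may detect this from outside $\Gamma$. Our first construction uses a spanning tree to give each candidate its own game value. The changes needed for different candidates then occupy disjoint sets of cells.

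Fixed budgets meet a second obstacle: an algorithm that has seen the equilibrium row may be unable to tell that no better row remains. We quantify this with a distribution adapted from the secretary problem [9].

The main algorithmic step shows that there is no third obstacle. Solving a random subgame helps only when it contains both equilibrium strategies. We give a procedure with constant-length output whose success probability is comparable to that of sampling just one of them.

### 1.3 Contribution

Theorems 3.1 and 3.2 give the spanning tree formula and the characterisation of NFL. Theorems 4.1 and 4.2 treat fixed budgets. We know of no earlier results of either kind for equilibrium search. Theorem 4.3 places the black-box complexity of $n\times n$ games between $3(n-1)/2$ and $1.985n+O(1)$. To our knowledge, the best earlier bounds were $(n+1)/2$ and $2n-1$.

Our algorithms only compare payoffs, whereas our lower bounds allow any use of the numerical values. Complete proofs are in the appendix.

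## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X$ be a set of $m$ rows and $\mathcal Y$ a set of $n$ columns. A *line* is a row or a column. We identify each cell $(x,y)$ with an edge of the complete bipartite graph on the lines.

The *rank* $r(\Gamma)$ of a set of cells is the size of a largest forest in $\Gamma$. A connected component with $a$ rows and $b$ columns contributes $a+b-1$ to it.

For $s:\mathcal X\times\mathcal Y\to[0,1]$, write $\|s\|=\sum_e s(e)$ and $\Gamma_\theta=\{e:s(e)>\theta\}$. Let $\tau(s)$ be the largest $s$-weight of a spanning tree. The tree built by Kruskal's algorithm contains a largest forest of every $\Gamma_\theta$, so

$$\tau(s)=\int_0^1 r(\Gamma_\theta)\,d\theta. \tag{1}$$

### 2.2 Solution Concept and Cost

**Definition 1.** Let $\mathcal G$ be the class of games $g:\mathcal X\times\mathcal Y\to\mathbb R$ having a cell $(x^*,y^*)$, with value $v=g(x^*,y^*)$, such that

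$$g(x,y^*)<v<g(x^*,y)\qquad\text{for all }x\ne x^*,\ y\ne y^*.$$

This cell is unique, and we denote it by $e(g)$. Let $\mathcal G_\Gamma=\{g\in\mathcal G:e(g)\in\Gamma\}$.

These are the games with a strict saddlepoint. Equivalently, they have a unique NE in mixed strategies and this NE is pure (see [2] and [12, Lemma 3]).

We use the unrestricted black-box model [8, 12]. A deterministic algorithm chooses each query from the earlier answers, and it may halt. A randomised algorithm is a distribution over deterministic ones. Repeated queries are answered from memory and are not counted.

An algorithm *hits* when it queries $e(g)$. It need not recognise the hit. Let $T(A,g)$ be the number of queries up to and including the hit, or $\infty$ if there is none. The black-box complexity of $\mathcal G_\Gamma$ is

$$\mathrm{BBC}(\Gamma)=\inf_A\ \sup_{g\in\mathcal G_\Gamma}\mathbb E\,T(A,g).$$

We write $\mathrm{Det}(\Gamma)$ for the same quantity over deterministic algorithms.

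**Definition 2.** An algorithm *meets the guarantee* $s:\mathcal X\times\mathcal Y\to[0,1]$ if on every $g\in\mathcal G$ it hits with probability at least $s(e(g))$. Its *expected budget* is the supremum over $g\in\mathcal G$ of its expected total number of queries. Let $K_{\exp}(s)$ be the infimum of the expected budgets of algorithms that meet $s$.

Guarantees cover prior beliefs about the location of the NE. If $e(g)$ has distribution $\mu$, an algorithm meeting $s$ hits with probability at least $\sum_e\mu(e)s(e)$, however the payoffs are chosen.

## 3 No Free Lunch Theorem for Payoff Queries

We begin with two lemmas. The first applies a variant of the method of Bienstock et al. [1] to each component of $\Gamma$ (see also [3] and [5, Theorem 8]).

**Lemma 1.** *For every $\Gamma$, some deterministic algorithm makes at most $r(\Gamma)$ queries on every game and hits on every game in $\mathcal G_\Gamma$.*

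The second embeds a needle-in-a-haystack problem along any spanning tree.

**Lemma 2.** *For every spanning tree $F$ there are a game $g_0\in\mathcal G$, games $g_e\in\mathcal G$ for $e\in F$, and a partition $(B_e)_{e\in F}$ of all the cells, such that $e(g_e)=e\in B_e$ and $g_e$ agrees with $g_0$ outside $B_e$. All payoffs are integers of absolute value at most $m+n$.*

**Theorem 3.1.** *For every guarantee $s$, we have $K_{\exp}(s)=\tau(s)$.*

*Proof Sketch.* For the upper bound, apply Lemma 1 to $\Gamma_\theta$ with $\theta$ uniform, and use (1). For the lower bound, an algorithm meeting $s$ must, when run on $g_0$, visit each $B_e$ with probability at least $s(e)$. ∎

Querying cells without using the answers costs $\|s\|$. The free lunch is therefore $\|s\|-\tau(s)$, the weight left outside a maximum spanning tree. This leads to the answer to Question (1).

**Theorem 3.2.** *Let $\Gamma$ be a nonempty set of cells.*

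1. *We have $(r(\Gamma)+1)/2\le \mathrm{BBC}(\Gamma)\le\mathrm{Det}(\Gamma)=r(\Gamma)$.*
2. *Blind search is optimal, meaning $\mathrm{BBC}(\Gamma)=(|\Gamma|+1)/2$, if and only if $\Gamma$ is a forest.*
3. *If $\Gamma$ is a forest, there are $|\Gamma|$ games in $\mathcal G_\Gamma$ over which all algorithms that query exactly the cells of $\Gamma$, in any adaptive order, have the same average runtime. No other algorithm has a smaller average.*

## 4 Black-Box Complexity with a Fixed Budget

### 4.1 The Fixed-Budget Model

The algorithm behind Theorem 3.1 may occasionally spend far more than its expected budget. We now forbid this.

**Definition 3.** Let $K(s)$ be the least $k$ such that some algorithm meets $s$ and never makes more than $k$ queries. For a distribution $\mu$ on the cells, let

$$p_k(\mu)=\sup\Big\{\sum_e\mu(e)s(e):K(s)\le k\Big\}.$$

Theorem 3.1 gives $K(s)\ge\tau(s)$. Hence, if $\mu$ is supported on a forest, $p_k(\mu)$ is the total mass of its $k$ likeliest cells.

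### 4.2 An Exact Bound for Product Priors

For a probability vector $\alpha$, let $\alpha[a]$ be the sum of its $a$ largest entries. We set $\alpha[a]=1$ when $a$ exceeds its length.

**Theorem 4.1.** *For all distributions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, and all $k\ge1$,*

$$p_k(\alpha\otimes\beta)=\max_{1\le a\le k}\ \alpha[a]\,\beta[k+1-a].$$

*For $0<\varepsilon<1/2$, the upper bound holds with additive error $\varepsilon$ even if payoffs are restricted to a fixed set of $O(\varepsilon^{-2}\log(1/\varepsilon))$ integers, independent of $m$, $n$ and $k$.*

Thus it is optimal to commit to one subgame before seeing any payoff, and then solve it.

**Corollary 1.** *For $m=n$ and $1\le k\le 2n-1$,*

$$\sup_A\ \inf_{g\in\mathcal G}\ \Pr\big(T(A,g)\le k\big)=\frac{\lfloor (k+1)^2/4\rfloor}{n^2}.$$

*For all $m$, $n$ and $s$, we have $K(s)\ge2\sqrt{\|s\|}-1$.*

### 4.3 A General Tight Bound

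We now have two lower bounds on $K(s)$. The next lemma is the key to matching them.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Given $k\ge1$ and distributions $P$ on $\mathcal X$ and $Q$ on $\mathcal Y$, an algorithm can make $O(k)$ queries and list at most eight lines so that, for every $g\in\mathcal G$, at least one of these inequalities holds:*

$$\Pr(x^*\text{ is listed, or a hit occurs})\ge c\min\{1,kP(x^*)\},$$

$$\Pr(y^*\text{ is listed, or a hit occurs})\ge c\min\{1,kQ(y^*)\}.$$

**Theorem 4.2.** *There is an absolute constant $C$ such that every nonzero guarantee $s$ satisfies*

$$\max\big\{1,\ \tau(s),\ 2\sqrt{\|s\|}-1\big\}\ \le\ K(s)\ \le\ C\,\big\lceil\tau(s)+\sqrt{\|s\|}\,\big\rceil.$$

Both terms are needed. If $s$ is the indicator of a perfect matching of an $n\times n$ matrix, then $\tau(s)=n$ and $\sqrt{\|s\|}=\sqrt n$. If $s\equiv1/n$, then $\tau(s)<2$ and $\sqrt{\|s\|}=\sqrt n$.

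### 4.4 Applications to Two-Player Zero-Sum Games

#### 4.4.1 Games without Prior Knowledge

The games constructed for Theorem 4.1 also improve [12, Theorem 4.2], asymptotically by a factor of three.

**Theorem 4.3.** *For $m=n$,*

$$\tfrac32(n-1)\le\mathrm{BBC}(\mathcal X\times\mathcal Y)\le1.985\,n+O(1).$$

Since $\mathrm{Det}(\mathcal X\times\mathcal Y)=2n-1$, randomisation saves a positive fraction of the queries. Asymptotically it saves at most a quarter.

#### 4.4.2 Voting Games

As in [12], let each of two parties choose a vector of votes in $\{0,1\}^N$. Here we allow real payoffs.

Suppose the parties are known to vote identically at equilibrium. Then $\Gamma$ is a matching, and the black-box complexity is exactly $(2^N+1)/2$.

Suppose instead that they are known to differ in exactly one vote. Then $\Gamma$ consists of two copies of the $N$-cube. Blind search takes $(N2^N+1)/2$ queries on average, whereas $\mathrm{Det}(\Gamma)=2^{N+1}-2$.

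## 5 Further Related Work

### 5.1 Conditions for No Free Lunch

Schumacher, Vose and Whitley [14] characterised the function classes on which all algorithms perform equally. Igel and Toussaint [10] did the same for distributions. Wolpert and Macready [16] exhibited free lunches for the maximin solution concept. Theorem 3.2 differs in that it fixes only the possible locations of the solution and asks whether blind search is optimal in the worst case. Our fixed-budget measure follows the viewpoints of Jansen and Zarges [11] and Doerr and Lengler [7].

### 5.2 Query Complexity of Saddlepoints

A strict saddlepoint can be found with $O(n)$ queries and $O(n\log n)$ time [1, 3]. Dallant et al. reduced the time to $O(n\log^*n)$ [5], and to $O(n)$ with randomisation [6]. Dallant [4] recently achieved deterministic linear time. Maiti et al. [13] bounded the query complexity of computing all equilibria in terms of their support size. Lower bounds based on certifying the answer do not transfer to our setting, because a hit need not be certified.

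We borrow three further ideas. The threshold walk in Lemma 3, and its critical value, come from [5]. Using a sample to choose a line that eliminates opposing strategies appears in [6, 13]. Lemma 4 is a logarithmic version, with unequal rates, of the Pareto prior that Ferguson [9], building on Stewart, used for the secretary problem.

## 6 Conclusion and Discussion

In the search for a strict equilibrium, the advantage over blind search comes entirely from cycles among the candidate cells. A maximum spanning tree gives the exact expected cost of any guarantee. A fixed budget adds only the term $\sqrt{\|s\|}$, up to rounding and a constant factor.

We have not determined the leading constant in Theorem 4.3, and the constant in Theorem 4.2 is not optimised. The games in Lemma 2 use a number of payoff values that grows with $m+n$. It would be interesting to know which sets $\Gamma$ make blind search optimal when the outcome set is fixed.

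# Appendix

## A Technical Lemmas for Games with a Strict Equilibrium

**Proof of Lemma 1.** Treat the components of $\Gamma$ separately. For a component with $a$ rows and $b$ columns, perform the following step $a+b-1$ times on the submatrix they span. Choose a row whose smallest observed entry is largest and a column whose largest observed entry is smallest. Then query their common cell. An untouched row counts as $+\infty$ and an untouched column as $-\infty$. The total cost is at most $r(\Gamma)$.

Suppose the submatrix contains $e(g)$. Call a row *closed* once it has shown an entry $\le v$, and a column closed once it has shown an entry $\ge v$. Before the hit, $x^*$ and $y^*$ are open, so the chosen row and column are both open. Any answer closes at least one of them. Only $a+b-2$ lines can close before the hit, so the hit occurs within $a+b-1$ steps. ∎

**Proof of Lemma 2.** Root $F$ at a column. Give the lines distinct labels $\ell\in\{0,\dots,m+n-1\}$ so that parents have smaller labels than their children. The *owner* of a cell is whichever of its two lines has the larger label.

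The root owns no cell. Every other line owns exactly one edge of $F$, namely the edge to its parent. Let $B_e$ be the set of cells with the same owner as $e$. These sets partition the cells. Define

$$g_0(x,y)=\begin{cases}-\ell(x)&\text{if }\ell(x)>\ell(y),\\ \ \ \,\ell(y)&\text{otherwise.}\end{cases}$$

The line labelled 1 is a row, and it meets the root in an entry $-1$. Its other entries are positive, and the other entries of the root column are at most $-2$. Thus $g_0\in\mathcal G$.

Let $e=(x,y)\in F$. We obtain $g_e$ from $g_0$ as follows.

- If $x$ owns $e$, set the entry at $e$ to $\ell(x)$ and the rest of $B_e$ to $m+n$. Every other entry of row $x$ is $m+n$ or some $\ell(y')>\ell(x)$. Every other entry of column $y$ is negative or equals $\ell(y)<\ell(x)$.
- If $y$ owns $e$, set the entry at $e$ to $-\ell(y)$ and the rest of $B_e$ to $-(m+n)$. Every other entry of column $y$ is $-(m+n)$ or some $-\ell(x')<-\ell(y)$. Every other entry of row $x$ is positive or equals $-\ell(x)>-\ell(y)$.

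In both cases $g_e\in\mathcal G$ and $e(g_e)=e$. ∎

## B Analytic Tools

### B.1 A Secretary Distribution on Games

Fix distributions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, with every $\alpha_x>0$. Let $0<\delta<1/2$ and $L=\lceil\delta^{-2}\ln(1/\delta)\rceil$.

Take independent exponential variables $\eta$ of rate $\delta$ and $\xi_x$ of rate $\alpha_x$, and put $z_x=\eta-\xi_x$. Let $x^*$ maximise $z_x$, so that $x^*$ has distribution $\alpha$. Draw $y^*\sim\beta$ independently of all these variables.

Let $h_x$ be $\lfloor z_x/\delta\rfloor$ clipped to $[-1,L]$, and define the *background* $g^\circ(x,y)=2h_x$. Call the outcome *good* if $h_{x^*}>h_x$ for all $x\ne x^*$. We define a random game $g$ as follows.

- On a good outcome, $g$ is $g^\circ$ with the entry at $(x^*,y^*)$ lowered by one.
- Otherwise $g(x,y)=\mathbf 1\{x=x^*\}-\mathbf 1\{y=y^*\}$.

In both cases $g\in\mathcal G$ and $e(g)=(x^*,y^*)$. All payoffs lie in $\{-2,\dots,2L\}$.

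Fix a deterministic algorithm $A$. Extend it so that on every matrix it continues until all cells have been queried, which can only decrease $T$. Its *background run* is its run on $g^\circ$. Let $S_i$ be the set of rows touched by the first $i$ queries of that run, and let $T^\circ$ be the time at which that run queries $(x^*,y^*)$.

**Lemma 4.** *We have $\Pr(T(A,g)\ne T^\circ)\le3\delta$. Moreover, let $i\ge1$, and condition on $S_i$ and on the position of query $i+1$ of the background run, if there is one. The conditional probability that $x^*\notin S_i$ is at least*

$$\frac{1-\alpha(S_i)}{1+\delta}. \tag{2}$$

*Proof.* On a good outcome, the runs on $g$ and $g^\circ$ make the same queries up to and including $(x^*,y^*)$. So $T(A,g)=T^\circ$. The outcome is good unless one of three events occurs.

- $z_{x^*}<0$. This has probability $\delta/(1+\delta)$, because $\min_x\xi_x$ is exponential of rate 1.
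- $\eta>\delta L$. This has probability $e^{-\delta^2L}\le\delta$.
- The two largest values $z_x$ differ by less than $\delta$. Given $x^*$, this gap is exponential of rate $1-\alpha_{x^*}$, so the probability is at most $\delta$.

This proves the first claim.

Now fix a nonempty $S\subsetneq\mathcal X$ and condition on $z_S=(z_x)_{x\in S}$. The density of $\eta$ is then proportional to $e^{-(\delta+\alpha(S))u}$ on $u\ge\max\{0,\max z_S\}$. Hence $\eta-\max z_S$ is at least an exponential variable of rate $\delta+\alpha(S)$.

We have $x^*\notin S$ exactly when $\min_{x\notin S}\xi_x<\eta-\max z_S$. This minimum is an independent exponential variable of rate $1-\alpha(S)$. Therefore

$$\Pr(x^*\notin S\mid z_S)\ge\frac{1-\alpha(S)}{1+\delta}.$$

The same bound is trivial for $S=\mathcal X$. Finally, $z_S$ determines whether $S_i=S$. When $S_i=S$, it also determines query $i+1$. This gives (2). ∎

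### B.2 An Insertion Inequality

**Lemma 5.** *Let $Z_1,\dots,Z_D$ be independent and identically distributed, with $\Pr(Z_i=z^*)=\pi$, and let $\omega$ be independent of them. Let $\mathcal E$ and $\mathcal H$ be sets of outcomes $(Z_1,\dots,Z_D,\omega)$ with $\Pr(\mathcal E)\ge1/4$. Suppose that replacing any single $Z_i$ by $z^*$ turns every outcome in $\mathcal E$ into an outcome in $\mathcal H$. Then $\Pr(\mathcal H)\ge\min\{1,D\pi\}/80$.*

*Proof.* Put $\gamma=\min\{\pi,1/(8D)\}$. Write the distribution of $Z_i$ as a mixture of the point $z^*$, with weight $\gamma$, and a residual distribution. Draw $Z'_1,\dots,Z'_D$ from the residual distribution, and mark each index independently with probability $\gamma$. Set $Z_i=z^*$ for marked $i$, and $Z_i=Z'_i$ otherwise.

Some index is marked with probability at most $1/8$, so $\Pr((Z',\omega)\in\mathcal E)\ge1/8$. Independently of this event, exactly one index is marked with probability

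$$D\gamma(1-\gamma)^{D-1}\ge\tfrac7{64}\min\{1,D\pi\}.$$

Together these events imply $\mathcal H$, and $7/512>1/80$. ∎

## C Omitted Proofs

**Proof of Theorem 3.1.** Draw $\theta$ uniformly from $[0,1]$ and apply Lemma 1 to $\Gamma_\theta$. A cell $e$ lies in $\Gamma_\theta$ with probability $s(e)$, so this algorithm meets $s$. By (1), its expected budget is at most $\tau(s)$.

Conversely, take any spanning tree $F$ and the games of Lemma 2. Fix the random choices of an algorithm $A$. If its run on $g_0$ avoids $B_e$, then its run on $g_e$ is identical and misses $e$. The sets $B_e$ are disjoint, so averaging over the random choices gives

$$\sum_{e\in F}\Pr(A\text{ hits on }g_e)\le\mathbb E(\text{number of queries of }A\text{ on }g_0). \tag{3}$$

If $A$ meets $s$ and $F$ has maximum weight, the left side is at least $\tau(s)$. ∎

**Proof of Theorem 3.2.** Let $F_0\subseteq\Gamma$ be a forest of size $r=r(\Gamma)$, and extend it to a spanning tree $F$. Apply (3) to $A$ stopped after $k$ queries. This gives

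$$\sum_{e\in F_0}\Pr(T(A,g_e)\le k)\le k.$$

Hence $\mathrm{Det}(\Gamma)\ge r$. Also, the average of $\mathbb E\,T(A,g_e)$ over $e\in F_0$ is at least $\sum_{k=0}^{r-1}(1-k/r)=(r+1)/2$. With Lemma 1, this proves part 1.

Suppose $\Gamma$ is a forest. Then $F_0=\Gamma$, and blind search attains this lower bound. Moreover, $g_e$ agrees with $g_0$ on $\Gamma\setminus\{e\}$. A deterministic algorithm that queries exactly the cells of $\Gamma$ therefore follows its order on $g_0$ until it hits. Its runtimes on the games $g_e$, $e\in\Gamma$, are $1,\dots,|\Gamma|$ in some order. Averaging extends the conclusion to randomised algorithms, which proves part 3.

Suppose instead that $\Gamma$ contains a cycle. Modify blind search to skip a cell whenever some earlier answer in its row is at most some earlier answer in its column. The equilibrium is never skipped.

Fix $g\in\mathcal G_\Gamma$. The cycle is the union of two disjoint matchings, and one of them avoids $e(g)$. Write this matching as $M=\{(x_i,y_i)\}$ and the other as $\{(x_{i+1},y_i)\}$, with cyclic indices. Choose $i$ to maximise $g(x_i,y_i)$. Then $g(x_{i+1},y_{i+1})\le g(x_i,y_i)$. So the cell $e'=(x_{i+1},y_i)$ satisfies the skipping condition once $M$ has been queried, and in particular $e'\ne e(g)$.

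With probability at least $1/|\Gamma|!$, the random order begins with $M$ followed by $e'$. Some cell is then skipped before the hit. Therefore $\mathrm{BBC}(\Gamma)\le(|\Gamma|+1)/2-1/|\Gamma|!$, which completes part 2. ∎

**Proof of Theorem 4.1.** Let $p$ be the stated maximum. Applying Lemma 1 to the $a$ likeliest rows and the $k+1-a$ likeliest columns, for a maximising $a$, gives $p_k\ge p$. If fewer lines are available, take all of them.

For the converse, we may assume $k<m+n-1$, since otherwise $p=1$. First suppose every $\alpha_x>0$, and use the random game of Section B.1. Fix a deterministic algorithm.

Among the first $k$ background queries, each row of $S_k$ receives at least one. Each therefore receives at most $k+1-|S_k|$. Since $y^*$ is independent of $z$,

$$\Pr(T^\circ\le k)\le\mathbb E\Big(\mathbf 1\{x^*\in S_k\}\,\beta\big[k+1-|S_k|\big]\Big).$$

By (2), we have $\Pr(x^*\in S_k\mid S_k)\le\alpha(S_k)+\delta$. So the right side is at most $p+\delta$, and Lemma 4 gives $\Pr(T(A,g)\le k)\le p+4\delta$. Averaging extends this to randomised algorithms.

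The cell $e(g)$ has distribution $\alpha\otimes\beta$. Thus any guarantee $s$ met with $k$ queries, even if only on games with payoffs in $\{-2,\dots,2L\}$, satisfies

$$\sum_{x,y}\alpha_x\beta_y\,s(x,y)\le p+4\delta.$$

Both sides are continuous in $\alpha$, so we may drop the positivity assumption. Letting $\delta\to0$ proves the formula. Taking $\delta=\varepsilon/4$ proves the second statement. ∎

**Proof of Corollary 1.** For the uniform prior, Theorem 4.1 shows that $K(s)\le k$ implies $\|s\|\le\lfloor(k+1)^2/4\rfloor$. This gives the bound on $K(s)$. For constant $s$ it gives the upper bound on the success probability. To attain that probability, apply Lemma 1 to $\lfloor(k+1)/2\rfloor$ uniformly chosen rows and $\lceil(k+1)/2\rceil$ uniformly chosen columns. ∎

**Proof of Lemma 3.** Put $d=\max\{16,\lceil k^{1/4}\rceil\}$ and $D=d^2$. Then $k\le D^2=O(k)$ and $De^{-d/2}\le1/4$. A *sampler* is a subroutine that returns a line, using fresh randomness in each call. We identify it with its output distribution. The symbol $\gtrsim$ hides a positive absolute constant.

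*Step 1: constructing two samplers.* A *sample* is the $D\times D$ matrix given by $D$ independent rows from $P$ and $D$ independent columns from $Q$, with repetitions allowed.

The *$t$-walk* starts at the top left of a sample. It moves down on an entry $\le t$ and right otherwise, until it leaves the matrix. The *strict $t$-walk* moves down on an entry $<t$ and right otherwise. Each walk costs fewer than $2D$ queries.

If $t\le t'$, then after any number of steps the $t'$-walk is at least as low as the $t$-walk. Indeed, whenever they share a cell, a downward move of the $t$-walk forces one of the $t'$-walk. Each sample therefore has a *critical value* $\zeta$ such that the $t$-walk leaves through the bottom exactly when $t\ge\zeta$. The strict $t$-walk leaves through the right exactly when $t\le\zeta$.

Read one sample completely, and let $t$ be its critical value. The sampler $P'$ runs the $t$-walk on a fresh sample and returns the row of its last cell. The sampler $Q'$ runs the strict $t$-walk on a fresh sample and returns the column of its last cell.

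*Step 2: constructing the list.* Set $Q_0=Q$. In rounds $j=0,1,2$, do the following.

- Draw $D$ rows from $P'$ and $D$ columns from $Q_j$, and read the resulting matrix $M_j$.
- List a row $x_j$ of $M_j$ with the largest minimum.
- If $j<2$, define $Q_{j+1}$ to draw $d$ columns from $Q_j$ and return one that minimises $g(x_j,\cdot)$.
- If $j=2$, also list a column of $M_2$ with the smallest maximum.

A call to $Q_1$ costs at most $d$ queries, and a call to $Q_2$ at most $d^2+d$. So this step costs $O(D^2)$ and lists four lines. Then repeat Step 2 with the players exchanged, that is, on $-g^{\mathsf T}$ with $Q'$ and $P$ in place of $P'$ and $Q$.

*What must be shown.* Fix $g\in\mathcal G$. Put $\rho_X=\min\{1,kP(x^*)\}$ and $\rho_Y=\min\{1,kQ(y^*)\}$. We may assume both are positive. It suffices to prove $\mathbb E\Phi\gtrsim1$, where

$$\Phi=\frac{\mathbf 1\{x^*\text{ listed or hit}\}}{\rho_X}+\frac{\mathbf 1\{y^*\text{ listed or hit}\}}{\rho_Y}.$$

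For the analysis, we pretend that a call to $Q'$ which queries $e(g)$ returns $y^*$. This alters the run only after a hit, so it does not change $\Phi$.

*Analysis of Step 1.* Call $t$ *balanced* if a fresh sample satisfies $\Pr(\zeta\le t)\ge1/4$ and $\Pr(\zeta\ge t)\ge1/4$. As $t$ is distributed like $\zeta$, each condition fails with probability at most $1/4$. It therefore suffices to prove $\mathbb E\Phi\gtrsim1$ given a balanced $t$.

Suppose $t<v$. On the event $\zeta\le t$, the $t$-walk visits every row. If any one row is replaced by $x^*$, the walk still reaches that row and then stays in it. Lemma 5 gives

$$P'(x^*)\gtrsim\min\{1,DP(x^*)\}. \tag{4}$$

Suppose $t\ge v$. On the event $\zeta\ge t$, the strict walk visits every column. If any one column is replaced by $y^*$, the walk reaches it and either stays in it or queries $e(g)$. Lemma 5 gives $Q'(y^*)\gtrsim\min\{1,DQ(y^*)\}$.

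The rest of the argument uses no property of $P'$ except (4). Since Step 2 is run for both players, we may assume by symmetry that (4) holds.

*Analysis of Step 2.* Call round $j$ *prepared* if $Q_j(y^*)\ge(d/2)^jQ(y^*)$. Round 0 is prepared. We show for $j=2,1,0$ in turn that $\mathbb E\Phi\gtrsim1$, conditionally on any history before round $j$ that leaves it prepared.

Let $\mathcal E_j$ be the event that every row of $M_j$ has an entry below $v$.

*Case 1: $\Pr(\mathcal E_j)\ge1/2$.* On $\mathcal E_j$, replacing any one row by $x^*$ makes it the unique row with the largest minimum. By Lemma 5 and (4), $x^*$ is listed with probability $\gtrsim\min\{1,DP'(x^*)\}\gtrsim\rho_X$.

*Case 2: $\Pr(\mathcal E_j)<1/2$ and $j=2$.* Outside $\mathcal E_2$, some row has all its entries $\ge v$, so every column has such an entry. Replace any one column by $y^*$. If $x^*$ is among the rows, a hit occurs. Otherwise the new column has all its entries below $v$, and it is listed. By Lemma 5, $y^*$ is listed or a hit occurs with probability $\gtrsim\min\{1,DQ_2(y^*)\}\gtrsim\rho_Y$.

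*Case 3: $\Pr(\mathcal E_j)<1/2$ and $j<2$.* With probability above $1/2$, all entries of $x_j$ in $M_j$ are at least $v$. Call a row $x$ *weak* if

$$\Pr_{y\sim Q_j}\big(g(x,y)<v\big)>\frac1{2d}.$$

A given weak row shows no entry below $v$ with probability at most $e^{-D/(2d)}=e^{-d/2}$. By a union bound over the $D$ rows, $x_j$ is not weak with probability at least $1/2-De^{-d/2}\ge1/4$.

Suppose $x_j$ is not weak. If $x_j=x^*$, then $\Phi\ge1$. Otherwise $g(x_j,y^*)<v$. In that case $Q_{j+1}$ returns $y^*$ whenever one of its draws is $y^*$ and all the others have payoff at least $v$ against $x_j$. These $d$ events are disjoint, so

$$Q_{j+1}(y^*)\ge d\,Q_j(y^*)\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac d2\,Q_j(y^*).$$

Round $j+1$ is then prepared, and the claim for $j+1$ applies. This completes the induction. ∎

**Proof of Theorem 4.2.** The lower bound follows from $s\ne0$, Theorem 3.1 and Corollary 1.

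For the upper bound, put $k=\lceil\tau(s)+\sqrt{\|s\|}\,\rceil$. For each line $u$, define

$$w_u=\max_{e\in u}s(e)+\frac1k\sum_{e\in u}s(e).$$

The cells of a line form a forest, so $w_u\le2$. Choosing one heaviest cell from each row also gives a forest, so

$$\sum_{x\in\mathcal X}w_x\le\tau(s)+\|s\|/k\le2k.$$

The same holds for the columns. Let $P$ and $Q$ be proportional to $w$ on the rows and on the columns. Then $\min\{1,kP(x)\}\ge w_x/2$ and $\min\{1,kQ(y)\}\ge w_y/2$.

Run the algorithm of Lemma 3. In each listed line $u$ with $w_u>0$, query $k$ cells drawn independently with probabilities proportional to $s$. A single draw equals $e$ with probability at least $s(e)/(kw_u)$. Since $s(e)\le w_u$, the cell $e$ is queried with probability at least

$$1-\exp(-s(e)/w_u)\ge\frac{s(e)}{2w_u}.$$

Let $e=e(g)$ and suppose $s(e)>0$. Take $u\in\{x^*,y^*\}$ for which the inequality of Lemma 3 holds. The procedure hits with probability at least

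$$\frac{c\,w_u}2\cdot\frac{s(e)}{2w_u}=\frac{c\,s(e)}4.$$

Repeating it independently $\lceil8/c\rceil$ times raises this to at least $1-\exp(-2s(e))$. That is at least $s(e)$ when $s(e)\le1/2$.

To cover the remaining cells, also apply Lemma 1 to $\Gamma_{1/2}$, which costs $r(\Gamma_{1/2})\le2\tau(s)$. The combined algorithm meets $s$ and always makes $O(k)$ queries. ∎

**Proof of Theorem 4.3.** *Lower bound.* Use Section B.1 with uniform $\alpha$ and $\beta$, and fix a deterministic algorithm. Call a background query *new* if it is the first in its row, and *old* otherwise. Split the first $T^\circ$ queries as

$$T^\circ=N+U+V,$$

where $N$ counts new queries, $U$ counts old queries in row $x^*$, and $V$ counts the other old queries.

Given $z$, the order in which the cells of row $x^*$ are queried is fixed, and $y^*$ is uniform. So $U$ is uniform on $\{0,\dots,n-1\}$ and $\mathbb EU=(n-1)/2$. Define

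$$\Lambda=\sum_{i=1}^{n^2-1}\mathbb E\Big(\mathbf 1\{\text{query }i+1\text{ is old}\}\Big(1-\frac{|S_i|}n\Big)\Big)\le n^2.$$

Query number $T^\circ$ is new with probability $1/n$, and this case contributes at most 1 to $\mathbb E(n-N)$. Given $z$, an old query $i+1$ is query number $T^\circ$ with probability at most $1/n$. When it is, $N=|S_i|$. Hence

$$\mathbb E(n-N)\le1+\Lambda.$$

On the other hand, if query $i+1$ is old and $x^*\notin S_i$, then that query is counted in $V$. By (2),

$$\mathbb EV\ge\frac{\Lambda}{1+\delta}\ge\Lambda-\delta n^2.$$

Adding the three estimates cancels $\Lambda$ and gives $\mathbb ET^\circ\ge\frac32(n-1)-\delta n^2$. Since $T^\circ\le n^2$, Lemma 4 yields

$$\mathbb E\,T(A,g)\ge\tfrac32(n-1)-4\delta n^2.$$

Averaging extends this to randomised algorithms, and the worst case is at least this average. Now let $\delta\to0$.

*Upper bound.* Order the rows and the columns uniformly at random. Apply Lemma 1 to the first $0.9n$ rows and all the columns. Then apply it to the remaining $0.1n$ rows together with, in turn, consecutive blocks of $0.4n$, $0.3n$, $0.2n$ and $0.1n$ columns.

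The five stages cost at most $1.9n$, $0.5n$, $0.4n$, $0.3n$ and $0.2n$ queries. They are reached before the hit with probabilities $1$, $0.1$, $0.06$, $0.03$ and $0.01$. The expected runtime is therefore at most $1.985n$. Rounding the block sizes adds $O(1)$. ∎
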